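# When Must the Prior Depend on the Sample Size? Overfitting with Arbitrary Bayesian Models in Noisy Binary Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayes rules compete, uniformly over all sources, with every randomized classifier at bounded KL divergence from a prior $\Pi$. Read as Bayesian posteriors, they use a prior that changes with the sample size. We ask whether any fixed Bayesian model of the labels can give the same guarantee. The model may use hierarchical priors, classifiers outside the support of $\Pi$, and input-dependent noise. Under mild conditions on $\Pi$ and on the noise, this is possible if and only if the input space is totally bounded in the disagreement metric of $\Pi$. Every discrete prior meets this criterion, and natural continuous priors fail it. For the Gaussian prior on halfspaces in Hilbert space, no condition on the model is needed: every fixed model has worst-case excess error bounded away from zero, under both posterior sampling and the Bayes classifier. Earlier inconsistency results for Bayesian classification concern one misspecified likelihood. Ours show that no choice of likelihood restores the PAC-Bayes guarantee.

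## 1 Introduction

Suppose we have $m$ i.i.d. labeled examples $S$ from an arbitrary source $\mathcal D$, and a prior $\Pi$ over binary classifiers. The simplest Bayesian treatment draws $h\sim\Pi$ and flips each label independently with probability $\eta=1/(1+e^\beta)$. Its posterior is $d\hat Q\propto e^{-\beta mL_S(h)}d\Pi$, where $L_S$ is the training error. The PAC-Bayes theorem (McAllester, 2003; Catoni, 2007; see Alquier, 2024) gives, for every $\mathcal D$ and every competitor $Q$,

$$
\mathbb E\,L_{\mathcal D}(\hat Q)\le L_{\mathcal D}(Q)+\frac{\mathsf{KL}(Q\|\Pi)}{\beta m}+\frac\beta8 . \tag{1}
$$

With $\beta=1/\sqrt m$, the excess error vanishes uniformly over sources. But then our belief about the noise depends on how much data we collect.

Is this dependence needed? Grünwald and Langford (2007) showed that the model can be inconsistent when $\eta$ has a fixed prior. Zhu and Srebro (2025) determined the worst-case error of the corresponding two-part code. Zhu, Ohannessian and Srebro (2026) extended that analysis to continuous $\Pi$. They interpreted regularization as a sample-size-dependent prior on $\eta$, and argued that consistency requires such a prior.

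These results all assume that the noise rate is the same at every input. A Bayesian has a natural reply: that assumption is wrong, so use a better model. One could let the noise vary with $x$, add hyperpriors, reweight the classifiers, or use a nonparametric prior of full support. This raises two questions.

- **(a)** Is there, for every $\Pi$, some fixed Bayesian model with uniformly vanishing excess error, even at an arbitrarily slow rate?
- **(b)** If not, which property of $\Pi$ decides whether such a model exists?

We answer both.

- **Impossibility.** The answer to (a) is no. For the Gaussian prior on halfspaces in Hilbert space, every fixed Bayesian model has non-vanishing worst-case excess error (Theorem 3.2 and Corollary 3.4).
- **Characterization.** Under two non-degeneracy conditions, a fixed model exists exactly when the inputs are totally bounded under $d_\Pi(x,x')=\Pi\{h(x)\ne h(x')\}$ (Corollary 3.3). This separates discrete from continuous priors, whose worst-case limiting errors coincide in the analysis of Zhu et al. (2026).
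- **Hypothesis classes.** A class containing the constant classifiers is agnostically learned by a fixed model with non-degenerate noise if and only if it is finite. For posterior sampling we also give the exact answer with no condition on the noise (Theorem 4.1).

Our hard sources make the frequency of an input informative about its label. This device goes back to Robins and Ritov (1997); see also Ritov et al. (2014). In their estimation problem, the Bayesian ignores a known sampling design that the successful estimator uses. Here the successful rule (1) has no side information. Our use of Ramsey's theorem follows Alon et al. (2019) and Livni and Moran (2020). The latter exhibit a task on which PAC-Bayes bounds are vacuous, whereas we study tasks on which they succeed. Sollich (2002) observed that reading the support vector machine as a posterior mode leads to a sample-size-dependent prior or an extra label. Corollary 3.4 shows an obstruction that applies to every likelihood.

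Section 2 gives the setting, Sections 3 and 4 state the results, and Section 5 explains the proofs. Complete proofs are in the appendices.

## 2 Formal Setup

Inputs lie in a measurable space $\mathcal X$ and labels in $\{\pm1\}$. We write $L_{\mathcal D}(h)$ and $L_S(h)$ for the population and training zero-one errors, and average them over $h\sim Q$ for a randomized classifier $Q$. Random functions are assumed jointly measurable in the parameter and the input. Logarithms are natural, $z_+=\max(z,0)$, and $z_-=\max(-z,0)$.

**Definition 2.1 (Bayesian model).** A model $W$ is a distribution over pairs $(h,\eta)$, where $h:\mathcal X\to\{\pm1\}$ and $\eta:\mathcal X\to[0,\frac12]$. Given $(h,\eta)$, each label is $h(x)$ flipped independently with probability $\eta(x)$. Writing $\mu=h\cdot(1-2\eta)$ for the mean label, the likelihood is

$$\prod_{i=1}^m\frac{1+y_i\mu(x_i)}2 .$$

Every finite sample must have positive marginal likelihood, so that the posterior is defined. The model does not depend on $m$.

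Every conditional law of a binary label can be written in this form. Modeling the marginal of $X$ with an independent prior would not change the posterior. The model need not be related to $\Pi$, which only specifies the competitors.

We study two predictors.

- **Posterior sampling** predicts with $h$ drawn from the posterior, as in Zhu et al. (2026).
- **The Bayes classifier** predicts the sign of $\mathbb E_W[\mu(x)\mid S]$, as in Grünwald and Langford (2007). Ties are broken by a fair coin.

**Definition 2.2 (Worst-case excess error).** For a predictor $\hat Q$, let

$$
\Delta_m(K)=\sup_{\mathcal D}\ \sup_{Q:\ \mathsf{KL}(Q\|\Pi)\le K}\Big[\mathbb E_{S\sim\mathcal D^m}L_{\mathcal D}(\hat Q(S))-L_{\mathcal D}(Q)\Big].
$$

The predictor is *uniformly consistent* for $\Pi$ if $\limsup_m\Delta_m(K)\le0$ for every $K<\infty$.

By (1), a sample-size-dependent prior achieves $\Delta_m(K)\le(K+\frac18)/\sqrt m$ for every $\Pi$.

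**Definition 2.3 (Regular model).** Let $\nu_W(x)=\mathbb E_W[\mu(x)^2(1-\mu(x)^2)]$. The model is *regular* if $\inf_x\nu_W(x)>0$.

Regularity fails only if, along some sequence of inputs, the prior noise rate concentrates on $\{0,\frac12\}$. Input-independent noise is regular unless its prior is supported on those two values. Logistic and probit models are regular if the latent function is a centered Gaussian process with variance bounded above and away from zero.

**Definition 2.4 (Anchored prior).** The prior $\Pi$ is *anchored* if there is a classifier $f$ with the following property. For each $g\in\{f,-f\}$ and each $\gamma>0$, some $Q$ with $\mathsf{KL}(Q\|\Pi)<\infty$ satisfies $\sup_xQ\{h(x)\ne g(x)\}\le\gamma$.

For example, $\Pi$ is anchored if it gives positive mass to both constants, or if it is symmetric under negation and gives positive mass to some classifier.

Finally, $d_\Pi(x,x')=\Pi\{h(x)\ne h(x')\}$ is a pseudometric on $\mathcal X$. A set is *totally bounded* if, for every $r>0$, finitely many $d_\Pi$-balls of radius $r$ cover it.

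## 3 Limiting Errors of Fixed Priors

**Theorem 3.1 (Agnostic Upper Bound).** If $\mathcal X$ is totally bounded, there is a model with $\eta\equiv\frac14$ for which both predictors are uniformly consistent for $\Pi$.

This covers every discrete $\Pi$, since inputs that agree on a finite set of classifiers of total mass at least $1-r$ are within distance $r$. Our main result is the converse.

**Theorem 3.2 (Agnostic Lower Bound).** Let $\Pi$ be anchored and let $W$ be a Bayesian model. Assume one of the following:

1. $\mathcal X$ is not totally bounded, and $W$ is regular.
2. $\mathcal X$ is not a countable union of totally bounded sets, and $W$ is arbitrary.

Then, for each of the two predictors, there is $K<\infty$ such that

$$\liminf_{m\to\infty}\Delta_m(K)>0 .$$

If $f$ and $-f$ each have $\Pi$-mass at least $p>0$, this holds for every $K>\ln(1/p)$.

The two theorems together answer question (b).

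**Corollary 3.3 (Dichotomy).** Let $\Pi$ be anchored and fix either predictor. Some regular model is uniformly consistent for $\Pi$ if and only if $(\mathcal X,d_\Pi)$ is totally bounded.

The answer to question (a) comes from the prior behind PAC-Bayes margin bounds.

**Corollary 3.4 (Halfspaces).** Let $\Pi$ be the law of $h(x)=\operatorname{sign}(w_0+\sum_{i\ge1}w_ix_i)$, with $w_0,w_1,\dots$ independent standard Gaussians. Fix either predictor.

1. On the unit ball of $\ell^2$, every Bayesian model has $\liminf_m\Delta_m(K)>0$ for some $K$.
2. Let $W_d$ be models on the unit balls of $\mathbb R^d$ with $\inf_{d,x}\nu_{W_d}(x)>0$, and let $\Delta_m^{(d)}$ be their worst-case excess errors. Then $\liminf_m\sup_d\Delta^{(d)}_m(K)>0$ for some $K$.

Part 2 rules out any dimension-free guarantee for uniformly regular models, even if the model is tuned to the dimension. In part 1, we may also mix $\Pi$ with the two constants, giving each mass $\frac14$. Then $K=2$ works against every model, which is within the budget of 10 bits used by Zhu et al. (2026).

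Three features of the lower bound are unavoidable.

- **The gap depends on the model.** By (1), a fixed $\beta$ gives a limiting gap of at most $\beta/8$. The theorem says that the gap cannot be zero.
- **The hard source depends on $m$.** On any countably generated space, some fixed model is consistent for each individual source (Appendix A.1).
- **Some condition on $\Pi$ is needed.** Let $\Pi$ assign independent fair signs to $\mathbb N$. It is not anchored, and $\mathbb N$ is not totally bounded. The model $h\sim\Pi$, $\eta\equiv\frac14$ treats each input separately. It is never worse than chance in expectation, and it is asymptotically optimal on inputs of mass at least $\delta$. On the remaining inputs, Pinsker's inequality and Cauchy–Schwarz show that a competitor beats chance by at most $\sqrt{K\delta}$. So this model is uniformly consistent.

## 4 Fixed Priors as Agnostic PAC Learners

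The same question can be asked of a hypothesis class. A predictor *learns* $\mathcal H$ if

$$\limsup_{m\to\infty}\ \sup_{\mathcal D}\Big[\mathbb E\,L_{\mathcal D}(\hat Q(S))-\inf_{h\in\mathcal H}L_{\mathcal D}(h)\Big]\le0 .$$

Call two inputs *equivalent* if no $h\in\mathcal H$ labels them differently.

**Theorem 4.1.** Let $\mathcal H$ contain both constant classifiers.

1. With either predictor, some regular model learns $\mathcal H$ if and only if $\mathcal H$ is finite.
2. With posterior sampling, some model learns $\mathcal H$ if and only if $\mathcal H$ has finite VC dimension and there are at most countably many equivalence classes of inputs. These conditions are also necessary for the Bayes classifier.

For example, the two constants together with the indicators of single points form a class of VC dimension 2. On $\mathbb N$, no regular model learns it, although an irregular one does. On $[0,1]$, no model learns it.

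**Open Questions.** We do not characterize irregular models for priors under which $\mathcal X$ is a countable union of totally bounded sets but is not itself totally bounded. We also do not treat models that couple the classifier to the marginal of $X$, or that let the noise depend on an example's position in the sample.

## 5 Overview of the Upper and Lower Bound Proofs

### 5.1 Upper Bound

On a totally bounded space, a single finite partition approximates all competitors of bounded KL divergence. We place rapidly decreasing prior weights on finer and finer partitions. Giving negligible mass to the complex part of a model is a classical idea (e.g., Barron, Schervish and Wasserman, 1999). The Bayes classifier needs an extra argument, because a vote among good classifiers need not be good. We show that adding the vote of a finer partition never increases the training error.

### 5.2 Lower Bound

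The lower bounds rest on one statement, which does not mention $\Pi$. A fixed model either does worse than an optimal constant, or fails to improve on a constant for a source with only two inputs.

**Theorem 5.1 (Overfitting or Underfitting).** Let $W_1,W_2,\dots$ be models, and let $T_k$ be a finite set of inputs of $W_k$. Suppose that $|T_k|\to\infty$ and that $\nu_{W_k}\ge\nu_0>0$ on $T_k$. Fix either predictor, and write $\hat Q_k$ for this predictor under $W_k$. Then there are a label $c$ and an $\varepsilon>0$ for which at least one of the following holds.

**(O)** For every large $m$, there are $k$ and a source $\mathcal D$ on $T_k$ such that the constant $c$ is optimal among all classifiers, and
$$\mathbb E\,L_{\mathcal D}(\hat Q_k)\ge L_{\mathcal D}(c)+\varepsilon .$$

**(U)** For every $\gamma>0$ and every large $m$, there are $k$ and two distinct points of $T_k$ with the following property. For each ordering $(x,x')$ of these points, there is a source $\mathcal D$ on them such that
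$$\mathbb E\,L_{\mathcal D}(\hat Q_k)\ge L_{\mathcal D}(c)-\gamma,$$
while any $h$ with $h(x)=c$ and $h(x')=-c$ has error $L_{\mathcal D}(c)-\varepsilon$.

*Proof sketch.* The theorems of Ramsey and de Finetti reduce the models to a hierarchical one. It draws a distribution $G$, and then draws the mean label of each input independently from $G$. To learn two inputs with opposite labels, it must allow some $G_0$ that gives mass to both signs. Say $G_0$ has mean $a\ge0$, so that its positive part has mean $a_+>a$.

We build a source on which every input has a positive mean label. A few frequent inputs have means drawn from the size-biased positive part of $G_0$. They are evidence that $\int\mu_+\,dG$ is about $a_+$ or more. Many rare inputs have mean just above $a$. They are evidence that $\int\mu\,dG$ is about $a$.

The model does not let an input's mean depend on its frequency. It can reconcile the two observations only by giving $G$ negative mass. It then predicts $-1$ on the rare inputs whose labels happened to be negative, and these carry a constant fraction of the probability.

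> **Comparison with earlier constructions.** Grünwald and Langford (2007), Zhu and Srebro (2025) and Zhu et al. (2026) fix the likelihood and supply many bad classifiers, one of which fits the sample by chance. A richer noise model or a lighter-tailed prior can escape that construction. Ours reads $G_0$ off the learner's own model and builds the source around it.

## 6 Summary

For anchored priors and regular models, we determined exactly when a fixed Bayesian model can attain the uniform consistency of PAC-Bayes: the inputs must be totally bounded in the disagreement metric. For discrete priors, the dependence on the sample size can therefore be removed by changing the model. For Gaussian priors on halfspaces in Hilbert space, no model of the labels given the inputs removes it.

## References

N. Alon, R. Livni, M. Malliaris and S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.

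P. Alquier. User-friendly introduction to PAC-Bayes bounds. *Foundations and Trends in Machine Learning*, 2024.

A. Barron, M. Schervish and L. Wasserman. The consistency of posterior distributions in nonparametric problems. *Annals of Statistics*, 1999.

O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

P. Grünwald and J. Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning*, 2007.

O. Kallenberg. *Probabilistic Symmetries and Invariance Principles*. Springer, 2005.

R. Livni and S. Moran. A limitation of the PAC-Bayes framework. *NeurIPS*, 2020.

D. McAllester. PAC-Bayesian stochastic model selection. *Machine Learning*, 2003.

Y. Ritov, P. Bickel, A. Gamst and B. Kleijn. The Bayesian analysis of complex, high-dimensional models: can it be CODA? *Statistical Science*, 2014.

J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 1997.

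S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

P. Sollich. Bayesian methods for support vector machines: evidence and predictive class probabilities. *Machine Learning*, 2002.

X. Zhu, M. I. Ohannessian and N. Srebro. Overfitting and generalizing with (PAC) Bayesian prediction in noisy binary classification. arXiv:2603.22644, 2026.

X. Zhu and N. Srebro. Quantifying overfitting along the regularization path for two-part-code MDL in supervised classification. arXiv:2503.02110, 2025.

---

## A Upper Bounds

We use one standard fact. For a discrete prior $\pi$, the distribution $\hat Q\propto\pi e^{-\beta mL_S}$ minimizes $\beta mL_S(Q)+\mathsf{KL}(Q\|\pi)$. Comparing it with a point mass gives

$$L_S(\hat Q)\le L_S(h)+\frac{\ln(1/\pi(h))}{\beta m}\qquad\text{for every }h. \tag{2}$$

### A.1 Proof of Theorem 3.1

**Approximating the competitors.** Choose finite measurable partitions $\mathcal P_1,\mathcal P_2,\dots$, each refining the previous one, such that the cells of $\mathcal P_j$ have diameter at most $e^{-j}$. Let $\mathcal F_j$ be the set of classifiers that are constant on these cells.

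Suppose $\mathsf{KL}(Q\|\Pi)\le K$. Data processing gives $Q(E)\ln(1/\Pi(E))\le K+\ln2$ for every event $E$. Hence $Q\{h(x)\ne h(x')\}\le(K+1)/j$ whenever $x$ and $x'$ share a cell of $\mathcal P_j$. Replacing $h\sim Q$ on each cell by its value at a fixed representative shows that

$$\min_{\mathcal F_j}L_{\mathcal D}\le L_{\mathcal D}(Q)+\frac{K+1}j. \tag{3}$$

**The model.** Take $\eta\equiv\frac14$, and a prior on $h$ proportional to

$$\sqrt2\,\delta_{+1}+\sum_{j\ge1}w_j\,\mathrm{Unif}(\mathcal F_j),$$

with positive rational weights $w_j$ chosen below. The likelihood is proportional to $3^{-mL_S(h)}$. Define the partial votes

$$V_J(S,x)=\sqrt2\cdot3^{-mL_S(+1)}+\sum_{j\le J}\frac{w_j}{|\mathcal F_j|}\sum_{h\in\mathcal F_j}h(x)\,3^{-mL_S(h)} .$$

These are irrational, and so nonzero.

Put $m_J=J|\mathcal P_{J+1}|$ and $w_1=1$. Given $w_1,\dots,w_J$, the function $|V_J|$ takes finitely many values on samples of size at most $m_J$. Let $v_J>0$ be the minimum of these values and $3^{-m_J}/J$. Choose $w_{J+1}<2^{-J-1}\min_{i\le J}v_i$. Then $\sum_{j>J}w_j<v_J$ for every $J$.

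Let $m_{J-1}<m\le m_J$, with $J\ge2$. The components beyond $J$ cannot change the sign of $V_J$, so the Bayes classifier is $\operatorname{sign}V_J\in\mathcal F_J$. Also, the posterior gives mass at most $1/J$ to the complement of $\mathcal F_J$. Since $|\mathcal P_J|/m<1/(J-1)$, Hoeffding's maximal inequality gives

$$\mathbb E\max_{\mathcal F_J}|L_{\mathcal D}-L_S|\le(J-1)^{-1/2}. \tag{4}$$

**Training error.** Fix $j\le J$, and let $p_j>0$ be the normalized prior mass that component $j$ gives to each member of $\mathcal F_j$. We claim that both predictors have training error at most

$$\min_{\mathcal F_j}L_S+\frac{2\ln(1/p_j)}m. \tag{5}$$

For posterior sampling this follows from (2).

For the Bayes classifier, first apply (2) to the posterior $Q'$ restricted to the constant component and components $1,\dots,j$. Its majority vote is $\operatorname{sign}V_j$. Within $\mathcal F_j$, excess training error is a sum of nonnegative costs, one for each cell on which a classifier opposes the majority label. The vote pays such a cost only if $Q'$ pays it with probability at least $\frac12$. So $\operatorname{sign}V_j$ satisfies (5).

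Now let $i>j$. The sum over $\mathcal F_i$ factorizes over cells. Thus, on each cell of $\mathcal P_i$, the term $V_i-V_{i-1}$ has the sign of the sum of the labels in that cell. Since $V_{i-1}$ is constant on the cell, adding this term can only change the prediction to the majority label. Hence $L_S(\operatorname{sign}V_J)\le L_S(\operatorname{sign}V_j)$, which proves (5).

Combining (3)–(5), both predictors satisfy

$$\Delta_m(K)\le\frac{K+1}j+\frac{2\ln(1/p_j)}m+\frac1J+\frac1{\sqrt{J-1}} .$$

Let $m\to\infty$, so that $J\to\infty$, and then let $j\to\infty$. ∎

Only (3) used $\Pi$. On a countably generated space we can instead use partitions that generate the $\sigma$-algebra. Then $\min_{\mathcal F_j}L_{\mathcal D}$ tends to the optimal error for each $\mathcal D$, so the same construction is consistent for each individual source.

### A.2 Sufficiency in Theorem 4.1

If $\mathcal H$ is finite, use Appendix A.1 with every $\mathcal P_j$ equal to the partition into equivalence classes.

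Suppose instead that $\mathcal H$ has VC dimension $d<\infty$ and a countable infinity of equivalence classes. Each class is measurable, since countably many hypotheses separate it from the others. So we may take $\mathcal X=\mathbb N$.

Let $\mathcal F_j$ be the finite set of classifiers that agree with some $h\in\mathcal H$ on $\{1,\dots,j\}$ and equal $+1$ beyond $j$. Draw $j$ with probability $2^{-j}$, draw $h$ uniformly from $\mathcal F_j$, and set

$$\eta(x)=\frac1{1+3|\mathcal F_j|}\quad\text{for }x\le j,\qquad\eta(x)=0\quad\text{for }x>j .$$

Every sample has positive marginal likelihood, as one sees by taking $j$ large.

Condition on any $j$ of positive posterior probability. All sample labels beyond $j$ are then $+1$, so $\min_{\mathcal F_j}L_S\le\inf_{\mathcal H}L_S$. By (2) with $\beta=\ln(3|\mathcal F_j|)$, the conditional posterior has training error at most $\inf_{\mathcal H}L_S+1/m$. The same therefore holds for the full posterior.

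If $\bigcup_j\mathcal F_j$ shatters $x_1<\dots<x_n$, the patterns that label $x_n$ with $-1$ show that $\mathcal H$ shatters $x_1,\dots,x_{n-1}$. So this union has VC dimension at most $d+1$. For such a class, $\mathbb E\sup|L_{\mathcal D}-L_S|=O(\sqrt{(d+1)/m})$ (Shalev-Shwartz and Ben-David, 2014, Theorem 6.8). Posterior sampling therefore learns $\mathcal H$ at this rate. ∎

## B Overfitting or Underfitting (Proof of Theorem 5.1)

### B.1 Reduction to a Hierarchical Model

Let $Z=\{(\sigma,\mu)\in\{\pm1\}\times[-1,1]:\sigma\mu\ge0\}$. This is a compact metric space, and so is the space of probability measures on it under weak convergence. A model assigns to each input the random element $\zeta(x)=(h(x),\mu(x))\in Z$.

**Lemma B.1.** There is a distribution $\Gamma$ over probability measures $G$ on $Z$ with the following property. For every $N$, the measure $\int G^{\otimes N}d\Gamma(G)$ is a weak limit of laws of $(\zeta(x_1),\dots,\zeta(x_N))$, each taken under some $W_k$ with distinct $x_1,\dots,x_N\in T_k$. Moreover,

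$$\iint\mu^2(1-\mu^2)\,dG\,d\Gamma\ge\nu_0. \tag{6}$$

*Proof.* Fix $n$. For each $N\le n$, partition the probability measures on $Z^N$ into finitely many sets of Prokhorov diameter at most $1/n$. Order $T_k$, and color each increasing $N$-tuple by the set containing its law. Apply the finite Ramsey theorem successively for $N=1,\dots,n$. For large $k$, this gives $n$ points of $T_k$ whose increasing $N$-tuples all have the same color, for each $N\le n$.

Extend their values $\zeta$ to an infinite sequence by repeating a fixed element of $Z$. As $n\to\infty$, a subsequence of the resulting laws on the compact space $Z^{\mathbb N}$ converges weakly. Under the limit, all increasing tuples of the same length have the same law.

The de Finetti–Ryll-Nardzewski theorem states that an infinite sequence in a Borel space with this property is a mixture of i.i.d. sequences (Kallenberg, 2005, Theorem 1.1). This gives $\Gamma$. Inequality (6) passes to the limit because its integrand is continuous. ∎

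The *limit model* has inputs $i\in\mathbb N$. It draws $G\sim\Gamma$, and then draws $(\sigma_i,\mu_i)$ i.i.d. from $G$. A string $y$ of labels at one input has probability

$$M_G(y)=\int\prod_l\frac{1+y_l\mu}2\,dG .$$

By (6), with positive $\Gamma$-probability $G$ gives mass to $\{|\mu|<1\}$. So every sample has positive marginal likelihood.

In the limit model, define

$$\psi_c(S,i)=\begin{cases}\Pr(\sigma_i=c\mid S)&\text{for posterior sampling,}\\ \mathbf 1\{c\,\mathbb E[\mu_i\mid S]>0\}&\text{for the Bayes classifier.}\end{cases}$$

Copy a sample $S$ on $\{1,\dots,N\}$ to the tuples in Lemma B.1. The likelihood, $\mu_i$ and $\mathbf 1\{\sigma_i=c\}$ are continuous on $Z^N$, so the corresponding posterior expectations converge. Hence the probability that $\hat Q_k$ predicts $c$ at $x_i$ has limit inferior at least $\psi_c(S,i)$. For fixed $N$ and $m$ there are finitely many samples, so this also holds on average over $S$.

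For a source with input masses $\mathcal D(i)$ and mean labels $u(i)$, any predictor satisfies

$$L_{\mathcal D}(\hat Q)-L_{\mathcal D}(+1)=\sum_i\mathcal D(i)\,u(i)\Pr[\hat Q\text{ predicts }-1\text{ at }i]. \tag{7}$$

So, to prove (O) with $c=+1$, it suffices to find $\varepsilon'>0$ and, for every large $m$, a finitely supported source with $u\ge0$ such that

$$\mathbb E_S\sum_i\mathcal D(i)\,u(i)\,\psi_{-1}(S,i)\ge\varepsilon'. \tag{8}$$

Then (O) holds with $\varepsilon=\varepsilon'/2$.

We distinguish three cases. In each we may negate all labels and signs, which only replaces $c$ by $-c$.

### B.2 Case 1: The Model Mixes the Two Signs

Suppose that, with positive $\Gamma$-probability, $G$ gives mass to each of $\{\mu>0\}$, $\{\mu<0\}$ and $\{|\mu|<1\}$. We prove (8) for both predictors.

Fix such a $G_0$ in the support of $\Gamma$, and put

$$a_+=\int\mu_+\,dG_0>0,\qquad a_-=\int\mu_-\,dG_0>0,\qquad a=a_+-a_- .$$

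By symmetry, assume $0\le a<1$.

Choose $r<1$ and $w>0$ with $G_0(|\mu|<r)>w$. The set $U_0=\{G:G(|\mu|<r)>w\}$ is an open neighborhood of $G_0$. With $\kappa=w(1-r)/2$,

$$M_G(y)\ge\kappa^{|y|}\qquad\text{for all }G\in U_0\text{ and all strings }y. \tag{9}$$

**Step 1: the source.** Take $0<s\le\min\{\frac14,\frac{1-a}2\}$ such that $R=1/(a_+s^3)$ is an integer. We fix a small value of $s$ in Step 3. Let $\rho$ be the law of $\mu$ under the probability measure $(\mu_+/a_+)\,dG_0$.

We first use Poisson sample sizes. A *block* consists of $R+1$ independent inputs:

- One *frequent* input has a mean label $u\sim\rho$ and receives $\mathrm{Poisson}(s^{-4})$ labels.
- Each of $R$ *rare* inputs has mean label $a+s$ and receives $\mathrm{Poisson}(s^2)$ labels.

All these means are positive. Let $\omega$ denote the label strings of a block, and let $P(\omega)$ be their probability, with $u$ integrated out. Let $P_G(\omega)$ be their probability when the counts have the same Poisson laws and each input draws its mean independently from $G$.

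The data are $n$ independent blocks $\omega_1,\dots,\omega_n$ on disjoint sets of inputs. The Poisson factors do not depend on $G$, so the posterior of $G$ is proportional to $\prod_jP_G(\omega_j)\,d\Gamma(G)$.

**Step 2: a test function.** Let $\bar y$ be the average label at the frequent input, with $\bar y=0$ if it has no labels. Define

$$g(\omega)=\frac{\bar y_++s}{a_+}\prod_{\text{labels }y\text{ at rare inputs}}\big(1-s(y-a)\big)>0 .$$

**Lemma B.2.** There is a constant $C$, depending only on $G_0$ and $\kappa$, such that

$$\ln\mathbb E_{P_G}\,g\le\frac{\int\mu_-\,dG-a_-+3s}{a_+}\qquad\text{for every }G, \tag{10}$$

$$\mathbb E_P\ln\frac{P_{G_0}\,g}{P}\ge-Cs. \tag{11}$$

*Proof.* Let $T\sim\mathrm{Poisson}(s^{-4})$ be the count at the frequent input. Given its mean $\mu$, we have $\mathbb E(\bar y-\mu)^2\le\mathbb E[2/(T+1)]\le2s^4$. Therefore

$$\mathbb E|\bar y-\mu|\le2s^2\le s. \tag{12}$$

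We first prove (10). By (12) and $z\le e^{z-1}$, the first factor of $g$ has $P_G$-expectation at most

$$\frac{\int\mu_+\,dG+2s}{a_+}\le\exp\Big(\frac{\int\mu_+\,dG-a_++2s}{a_+}\Big).$$

By the Poisson generating function, and $e^z\le1+z+z^2$ for $|z|\le1$, each rare input contributes

$$\int e^{-s^3(\mu-a)}\,dG\le\exp\Big(-s^3\Big(\int\mu\,dG-a\Big)+4s^6\Big).$$

Multiply these bounds, using independence and $Rs^3=1/a_+$. Since $\mu_+-\mu=\mu_-$, $a_+-a=a_-$ and $4s^3\le s$, we obtain (10).

The left side of (11) equals $\mathbb E_P\ln g-\mathsf{KL}(P\|P_{G_0})$. Both terms are sums over the inputs of the block.

Consider the frequent input. The map $z\mapsto\ln(z_++s)$ is $1/s$-Lipschitz. By (12), the contribution to $\mathbb E_P\ln g$ is at least $\mathbb E_\rho\ln(u/a_+)-2s$. By data processing, the contribution to the divergence is at most the divergence of $\rho$ from the law of $\mu$ under $G_0$. That divergence is exactly $\mathbb E_\rho\ln(u/a_+)$, which is finite. So the net contribution is at least $-2s$.

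Consider a rare input. Since $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$, each label contributes at least $-5s^2$ to $\mathbb E_P\ln g$. The input therefore contributes at least $-5s^4$.

To bound its divergence, condition on its count $t$. For $t=0$ the divergence is zero. For $t=1$ it is at most the $\chi^2$ divergence $s^2/(1-a^2)$. For $t\ge2$ it is at most $t\ln(1/\kappa)$, by (9). Also, $\Pr(t=1)\le s^2$ and $\mathbb E[t\,\mathbf 1\{t\ge2\}]\le s^4$.

Summing over the $R$ rare inputs proves (11) with

$$C=2+\frac1{a_+}\Big(5+\frac1{1-a^2}+\ln\frac1\kappa\Big).\qquad∎$$

**Step 3: the posterior believes in negative means.** Put $b=a_-/(8a_+)$, and fix $s$ so small that $3s\le a_-/8$ and $Cs<b$. From now on, constants may depend on $s$ but not on $n$. Define

$$\mathcal B=\Big\{G:\int\mu_-\,dG\le\frac{a_-}2\Big\},\qquad I(V)=\int_V\prod_{j=1}^n\frac{P_G(\omega_j)\,g(\omega_j)}{P(\omega_j)}\,d\Gamma(G).$$

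The factors $g/P$ do not depend on $G$. So the posterior probability of $\mathcal B$ is at most $I(\mathcal B)/I(U)$ for any $U$ with $I(U)>0$.

By (10) and Fubini's theorem, $\mathbb E\,I(\mathcal B)\le e^{-3bn}$. By Markov's inequality, $I(\mathcal B)\le e^{-2bn}$ except with probability $e^{-bn}$.

For an open ball $U\subset U_0$ around $G_0$, put

$$\xi_U(\omega)=\inf_{G\in U}\ln\frac{P_G(\omega)\,g(\omega)}{P(\omega)} .$$

By (9), $e^{-\xi_U}\le(a_+/s)(2/\kappa)^{|\omega|}$, where $|\omega|$ is the total number of labels in the block. This number is Poisson, so $\mathbb E\,e^{-\xi_U}<\infty$.

Each $P_G(\omega)$ is continuous in $G$. By monotone convergence and (11), a sufficiently small ball $U$ has $\mathbb E\,\xi_U>-b$. Chernoff's bound then gives $\sum_j\xi_U(\omega_j)\ge-bn$, except with probability $e^{-\Omega(n)}$. On that event $I(U)\ge\Gamma(U)e^{-bn}$. Moreover $\Gamma(U)>0$, because $G_0$ is in the support of $\Gamma$.

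Thus, except with probability $e^{-\Omega(n)}$,

$$\Pr(G\in\mathcal B\mid\text{data})\le e^{-bn}/\Gamma(U). \tag{13}$$

**Step 4: wrong predictions.** If $G\notin\mathcal B$, then $G(\mu\le-a_-/4)\ge a_-/4$. Choose an integer $\ell$ with

$$\frac4{a_-}\Big(\frac{1+a_-/8}{1+a_-/4}\Big)^{\ell}\le\frac{a_-}{32}.$$

Call a rare input *unlucky* if its label string is exactly $\ell$ copies of $-1$. This has some probability $q>0$, since $a+s<1$. Except with probability $e^{-\Omega(n)}$, there are at least $nRq/2$ unlucky inputs.

Given $G$ and the data, the pair $(\sigma_i,\mu_i)$ at an unlucky input has law proportional to $(1-\mu)^\ell\,dG$. For $G\notin\mathcal B$, the choice of $\ell$ shows that this law gives mass at most $a_-/32$ to $\{\mu>-a_-/8\}$. For large $n$, (13) therefore implies

$$\Pr(\mu_i>-a_-/8\mid\text{data})\le\frac{a_-}{16}\le\frac1{16}.$$

So $\sigma_i=-1$ with posterior probability at least $\frac{15}{16}$, and

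$$\mathbb E[\mu_i\mid\text{data}]\le\frac{a_-}{16}-\frac{15}{16}\cdot\frac{a_-}8<0 .$$

For both predictors, $\psi_{-1}\ge\frac12$ at every unlucky input.

**Step 5: exactly $m$ examples.** Let $\Lambda=s^{-4}+Rs^2$ and $n=\lfloor m/\Lambda\rfloor$. The total count is $\mathrm{Poisson}(n\Lambda)$. By Stirling's formula, it equals $m$ with probability $\Omega(m^{-1/2})$. The events in Steps 3 and 4 fail with exponentially small probability. So, for large $m$, they hold with probability at least $\frac12$ conditionally on the total count being $m$.

Condition also on the means $u_1,\dots,u_n$ of the frequent inputs. Up to order, the data are now $m$ i.i.d. examples from a finitely supported source with positive mean labels. Each rare input has mass $s^2/(n\Lambda)$ and mean label at least $s$. Averaged over $u_1,\dots,u_n$, the left side of (8) is at least

$$\frac12\cdot\frac{nRq}2\cdot\frac{s^2}{n\Lambda}\cdot s\cdot\frac12=\frac{Rqs^3}{8\Lambda}.$$

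This is positive and does not depend on $m$. Some choice of $u_1,\dots,u_n$ attains at least this value, which proves (8).

### B.3 Case 2: Sampled Signs Oppose the Mean

This case concerns only posterior sampling. Write $\bar\mu=\int\mu\,dG$ and $v=G(\sigma=-1)$. Suppose that $\theta=\mathbb E_\Gamma[\bar\mu_+v]>0$, or that this holds after negating all signs.

Draw $G\sim\Gamma$ and then i.i.d. labels $Y_1,Y_2,\dots$ with mean $\bar\mu$. This is the limit model's own law for labels at distinct inputs. At a new input, it predicts $-1$ with probability $\phi_m(Y_{1:m})=\mathbb E[v\mid Y_{1:m}]$.

By the law of large numbers, $\bar\mu$ is almost surely a function of the infinite label sequence. Martingale convergence then gives

$$\mathbb E[\bar\mu_+\,\phi_m]=\mathbb E\big[v\;\mathbb E[\bar\mu_+\mid Y_{1:m}]\big]\longrightarrow\theta .$$

So for every large $m$ there is $u\in(0,1]$ with $u\,\mathbb E_u\phi_m\ge\theta/2$, where $\mathbb E_u$ refers to i.i.d. labels of mean $u$.

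Let $\mathcal D$ be uniform on $N$ inputs, each with mean label $u$. For large $N$, the $m$ training inputs and the test input are all distinct with probability at least $\frac12$, independently of the labels. This proves (8) with $\varepsilon'=\theta/4$.

### B.4 Case 3: Underfitting

Suppose that Case 1 does not apply. For posterior sampling, suppose also that Case 2 does not apply. We prove (U).

By (6), the support of the law of $\mu_1$ contains some $t$ with $0<|t|<1$. By symmetry, assume $t>0$. Let $E=\{\mu_2<0\}$ for the Bayes classifier, and $E=\{\sigma_2=-1\}$ for posterior sampling. We claim that

$$\Pr\big(\{0<\mu_1<1\}\cap E\big)=0. \tag{14}$$

Since Case 1 fails, almost every $G$ with $G(0<\mu<1)>0$ has $G(\mu<0)=0$. This proves (14) for the Bayes classifier. Such a $G$ also has $\bar\mu>0$. When Case 2 fails, almost every such $G$ therefore has $G(\sigma=-1)=0$, which proves (14) for posterior sampling.

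Choose $0<t_0<t<t_1<1$ close enough to $t$ that

$$\alpha=\tfrac{1+t}2\ln(1+t_0)+\tfrac{1-t}2\ln(1-t_1)>0 .$$

The event $F=\{\mu_1,\mu_2\in(t_0,t_1)\}$ has prior probability $\mathbb E_\Gamma[G(t_0<\mu<t_1)^2]>0$. Choose $\varepsilon>0$ with

$$(1-\varepsilon)\,\alpha>\varepsilon\ln\frac2{1-t_1}. \tag{15}$$

Let $\mathcal D$ give input 1 mass $1-\varepsilon$ and mean label $t$. Let it give input 2 mass $\varepsilon$ and the deterministic label $-1$. Write $n_+$ and $n_-$ for the label counts at input 1, and $n'$ for the count at input 2. Up to the factor $2^{-m}$, the likelihood is

$$(1+\mu_1)^{n_+}(1-\mu_1)^{n_-}(1-\mu_2)^{n'} .$$

With probability tending to one, $n_+\ge n_-\ge1$. On $E$, (14) forces $\mu_1\le0$ or $\mu_1=1$ almost surely, so the displayed expression is then at most $2^{n'}$. On $F$ it is at least $(1+t_0)^{n_+}(1-t_1)^{n_-+n'}$. By (15) and the law of large numbers,

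$$\frac{\Pr(E\mid S)}{\Pr(F\mid S)}\longrightarrow0\quad\text{in probability.}$$

For posterior sampling, this gives $\mathbb E\,\psi_{+1}(S,2)\to1$. The same holds for the Bayes classifier, because $\mathbb E[\mu_2\mid S]\ge t_0\Pr(F\mid S)-\Pr(E\mid S)$.

By (7), the error of any predictor is at least $L_{\mathcal D}(+1)$ minus $\varepsilon$ times its probability of predicting $-1$ at input 2. The classifier with values $(+1,-1)$ has error $L_{\mathcal D}(+1)-\varepsilon$.

Finally, fix $\gamma$ and a large $m$, and transfer this source to the pairs in Lemma B.1. The limit law $\int G^{\otimes2}d\Gamma$ is symmetric, so the reversed pairs converge to it as well. A single pair far enough along the sequence therefore works in both orders. This proves (U) and completes the proof of Theorem 5.1. ∎

## C Lower Bounds for Priors and Hypothesis Classes

We first treat an input $x$ with $\nu_W(x)=0$, which means that $\mu(x)\in\{-1,0,1\}$ almost surely. Consider the two sources concentrated on $x$ with mean labels $\pm\frac12$. Once both labels have appeared, the posterior is $W(\,\cdot\mid\mu(x)=0)$ under either source. For one of the two sources, the predictor's expected error is therefore at least $\frac12-o(1)$, while a constant has error $\frac14$. So conclusion (O) holds on $\{x\}$.

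### C.1 Proof of Theorem 3.2

If $\nu_W$ vanishes somewhere, we have (O) on a single input.

Otherwise, one of the sets $\{\nu_W\ge1/j\}$ is not totally bounded. Under assumption 1, one of them is all of $\mathcal X$. Under assumption 2, the claim follows because their union is $\mathcal X$. The intersection of that set with one of $\{f=1\}$ and $\{f=-1\}$ is also not totally bounded. It therefore contains an infinite sequence with pairwise distances at least some $r>0$. Apply Theorem 5.1 with $W_k=W$ and with $T_k$ the first $k$ terms of this sequence.

In either situation, $f$ is constant on the inputs used. Let $f_c\in\{f,-f\}$ be the classifier that equals $c$ on them.

If (O) holds, choose $Q$ with finite KL divergence and $\sup_xQ\{h(x)\ne f_c(x)\}\le\varepsilon/2$. This $Q$ does not depend on $m$, and $L_{\mathcal D}(Q)\le L_{\mathcal D}(c)+\varepsilon/2$. So $\liminf_m\Delta_m(K)\ge\varepsilon/2$ for $K=\mathsf{KL}(Q\|\Pi)$.

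If (U) holds, one ordering of the pair satisfies $\Pi\{h(x)=c,\ h(x')=-c\}\ge r/2$. Let $Q_1$ be $\Pi$ conditioned on this event. Then $\mathsf{KL}(Q_1\|\Pi)\le\ln(2/r)$ and $L_{\mathcal D}(Q_1)=L_{\mathcal D}(c)-\varepsilon$. Since $\gamma$ is arbitrary, $\liminf_m\Delta_m(\ln(2/r))\ge\varepsilon$.

Finally, suppose that $f$ and $-f$ each have mass at least $p$, and let $K>\ln(1/p)$. Put $Q_0=\Pi(\,\cdot\mid h=f_c)$. Under (O), use $Q_0$. Under (U), use $(1-\tau)Q_0+\tau Q_1$, where $\tau\in(0,1]$ satisfies $\ln(1/p)+\tau\ln(2/r)\le K$. By convexity, its KL divergence is at most $K$, and its error is $L_{\mathcal D}(c)-\tau\varepsilon$. ∎

### C.2 Proof of Corollary 3.4

Shifting the mean of $w_0$ to $\pm z$ costs KL divergence $z^2/2$. At any point of the unit ball, the resulting classifier differs from the constant $\pm1$ with probability at most $e^{-z^2/4}$. So $\Pi$ is anchored, with bounds that do not depend on the dimension.

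The distance $d_\Pi(x,x')$ is the angle between $(1,x)$ and $(1,x')$, divided by $\pi$. On the unit ball, this is at least a constant multiple of $\|x-x'\|$. Every $d_\Pi$-totally bounded set therefore has compact closure in $\ell^2$, and so is nowhere dense. By Baire's theorem, countably many such sets cannot cover the ball. Part 1 follows from Theorem 3.2(2).

For part 2, apply Theorem 5.1 with $T_d$ the standard basis of $\mathbb R^d$, whose points are at pairwise distance $\frac13$. The competitors in Appendix C.1 then have KL divergence bounded independently of $d$ and $m$. ∎

### C.3 Necessity in Theorem 4.1

Finite VC dimension is necessary for any learner (Shalev-Shwartz and Ben-David, 2014, Theorem 6.7). If $\nu_W$ vanishes somewhere, the observation at the start of this appendix shows that $W$ does not learn the constants.

Otherwise, suppose that $W$ is regular and $\mathcal H$ is infinite, or that there are uncountably many equivalence classes. In both situations, some set $\{\nu_W\ge1/j\}$ contains infinitely many pairwise inequivalent inputs. Apply Theorem 5.1 to them.

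Under (O), a constant in $\mathcal H$ beats the predictor by $\varepsilon$. Under (U), some $h\in\mathcal H$ labels the two inputs differently. For one ordering it has $h(x)=c$ and $h(x')=-c$, so it beats the predictor by $\varepsilon-\gamma$. In neither case does the predictor learn $\mathcal H$. ∎
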